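# EXACT IMPROVEMENT OF SMOOTH CONFIDENCE SETS UNDER A WEIGHTED VOLUME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets of highest posterior density, for a possibly improper prior, when size is measured by a weighted volume. The model has no nuisance parameter, and the observation takes values in the parameter manifold. Under uniform smoothness, nondegeneracy and tail conditions, such a set is admissible if and only if the diffusion associated with the prior is recurrent. In the transient case there is a set with the same coverage probability at every parameter value and smaller size for every observation. Up to a constant factor, a regular function can be attained as the relative saving in size if and only if it satisfies a Hardy inequality. For a normal mean the Stein effect is present or absent, in any dimension, according to the parametrization. The smallest equivariant region for the mean and standard deviation of one normal sample is inadmissible.

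*Key words and phrases:* Admissibility, exact coverage, Hardy inequality, recurrence, reparametrization, transformation group.

## 1. Introduction

Let $X$ have the distribution $N_p(\theta,I)$, and let

$$(1.1)\qquad C^0(X)=\{\theta:\|X-\theta\|\le c\}$$

be the usual confidence set of level $1-\alpha$. We measure sets by $\nu(A)=\int_A w(\theta)\,d\theta$. For instance, the ordinary volume of the set reported for another parameter $\tau(\theta)$ corresponds to $w=|\det D\tau|$. A confidence set $C$ is at least as good as $C^0$ if

(I) $P_\theta\{\theta\in C(X)\}\ge P_\theta\{\theta\in C^0(X)\}$ for all $\theta$,

(II) $\nu(C(x))\le\nu(C^0(x))$ for all $x$.

Following Joshi (1969), we call $C^0$ *admissible* if every jointly measurable $C$ satisfying (I) and (II) agrees with it for almost all $(x,\theta)$. We call $C$ an *exact improvement* if (I) is an equality for every $\theta$ and (II) is strict for every $x$.

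For $w=1$, the set (1.1) is admissible when $p\le2$ (Joshi (1969)) and inadmissible when $p\ge3$ (Brown (1966), Joshi (1967)). Leeb and Kabaila (2017) extended the first result to an unknown variance. Shinozaki (1989) found an exact improvement for $p\ge3$. Other sets with exact coverage were given by Tseng and Brown (1997) and Efron (2006). Casella and Hwang (2012) survey the subject.

Shinozaki preserves the coverage probability on each line separately, and the dimension enters his argument only through the factor $r^{p-1}$ in the volume element. In effect he improves a one-dimensional interval under a weighted length. This suggests asking which property of the model and of the volume permits an exact improvement. He also asks whether other constructions give larger savings.

For point estimation of a normal mean, Brown (1971) identified admissibility with the recurrence of a diffusion. Eaton (1992) gave a sufficient condition for general models in terms of a Markov chain. We know of no earlier necessary and sufficient condition for confidence sets that covers weighted volumes or noncommutative groups.

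Here we obtain one for every confidence set satisfying Conditions (i)–(v) of Section 2. That section also describes how the set is deformed. Section 3 constructs an exact improvement from a Hardy inequality. Section 4 proves the converse, which gives the main results, Theorems 4.1 and 4.2. Section 5 treats normal means and group models. Savings are determined only up to constant factors, which we do not evaluate.

## 2. The given set and a deformation of it

Let $\Theta$ be a connected Riemannian manifold of bounded geometry. This means that it is complete, its injectivity radius is positive, and its curvature tensor is bounded together with each covariant derivative. Euclidean spaces and connected Lie groups with left-invariant metrics are examples.

We write $d$ for distance, $U(x,\rho)$ for a ball, $dx$ or $d\theta$ for Riemannian volume, and $dS$ for surface measure. The letter $K$ denotes positive constants that do not depend on $x$ or $\theta$, and $a\asymp b$ means $K^{-1}b\le a\le Kb$. A smooth positive function is *moderate* if each derivative of positive order of its logarithm is bounded. Its values at points within a fixed distance of each other are then comparable.

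The observation $X$ takes values in $\Theta$ and has a smooth positive density $f(x|\theta)$. Typically it is a sufficient estimator. The given confidence set is

$$(2.1)\qquad C^0(x)=\{\theta:\ell(x,\theta)\ge0\},\qquad \ell(x,\theta)=\log\frac{\pi(\theta)f(x|\theta)}{m(x)w(\theta)} .$$

This is a set of highest posterior density relative to $\nu$ for the prior $\pi(\theta)d\theta$. The positive function $m$ is a cutoff and need not be the marginal density. The coverage probability need not be constant. We put $q=\pi/w$ and $B^0(\theta)=\{x:\ell(x,\theta)\ge0\}$, and we define

$$\mathcal E(g)=\int|\nabla g|^2\pi\,d\theta,\qquad Lg=\pi^{-1}\operatorname{div}(\pi\nabla g).$$

CONDITIONS. There are constants $R\ge1$ and $t_0>0$ with the following properties.

(i) $\pi$ and $w$ are moderate. For each $\rho$, the functions $\log f$ and $\ell$ are smooth and bounded, together with each derivative, on $\{d(x,\theta)\le\rho\}$.

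(ii) $\ell<-t_0$ when $d(x,\theta)\ge R$. Both $|\nabla_x\ell|$ and $|\nabla_\theta\ell|$ are at least $t_0$ when $|\ell|\le t_0$.

(iii) Every $C^0(x)$ and every $B^0(\theta)$ has a nonempty boundary.

(iv) At least one of the following holds.

 (a) The Riemannian volume of $B^0(\theta)$ does not depend on $\theta$.

 (b) With $n=\nabla_x\ell/|\nabla_x\ell|$, we have $\int_{\partial C^0(x)}(I-nn^t)\,dS\ge t_0I$ for all $x$.

(v) For all $g\in C_c^\infty(\Theta)$,

$$\iint\{g(x)-g(\theta)\}^2f(x|\theta)\pi(\theta)\,dx\,d\theta\le K\,\mathcal E(g).$$

Condition (iv)(a) holds for equivariant sets. Condition (iv)(b) says that the boundaries of the acceptance regions through $x$ are not all nearly parallel there. Condition (v) restricts the tails and is used only for the converse. In group models it follows from a moment condition, as shown in Section 5.

By (i)–(iii) and the implicit function theorem, the areas of $\partial C^0(x)$ and $\partial B^0(\theta)$ are bounded away from zero and infinity. Also, every $C^0(x)$ contains a ball of a fixed radius. The function $m$ is moderate, and

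$$(2.2)\qquad \nu(C^0(x))\asymp w(x),\qquad m(x)w(\theta)\asymp\pi(\theta)\quad\text{for } d(x,\theta)\le R .$$

Fix $\zeta\in C_c^\infty(-t_0,t_0)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-t_0/2,t_0/2]$. For a smooth function $h$ on $\{|\ell|<t_0\}$, consider

$$(2.3)\qquad C_\varepsilon(x)=\{\theta:\ell(x,\theta)+\varepsilon\zeta(\ell)h(x,\theta)+\lambda(\theta)\ge0\}.$$

The term containing $h$ moves the boundary, and $\lambda$ restores the coverage probability. The *saving* of a set $C$ is

$$S_C(x)=1-\nu(C(x))/\nu(C^0(x)).$$

LEMMA 2.1. *Assume (i)–(iii). Let $H$ be bounded and moderate. Suppose that $|\nabla^jh|\le K_jH(\theta)^{1/2}$ for every $j\ge0$, and that*

$$(2.4)\qquad \int_{\partial B^0(\theta)}\frac{hf}{|\nabla_x\ell|}\,dS=0\quad\text{for all }\theta,$$

$$(2.5)\qquad \int_{\partial C^0(x)}\frac{h\,w(\theta)}{|\nabla_\theta\ell|}\,dS\le-K^{-1}H(x)w(x)\quad\text{for all }x .$$

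*Then for every small $\varepsilon>0$ there is a smooth $\lambda$ for which $C_\varepsilon$ has the same coverage probability as $C^0$ and*

$$S_{C_\varepsilon}(x)\ge K^{-1}\varepsilon H(x)\quad\text{for all }x .$$

*The function $\varepsilon\zeta(\ell)h+\lambda$ and each of its derivatives are uniformly $O(\varepsilon)$.*

This lemma and Lemmas 3.1 and 4.1 are proved in the Appendix.

## 3. An exact improvement with a prescribed saving

We call a function $r\ge0$ a *Hardy weight* if

$$(3.1)\qquad \int rg^2\pi\,d\theta\le K\,\mathcal E(g)\quad\text{for all }g\in C_c^\infty(\Theta).$$

We call $r$ *regular* if it is smooth, $0\le r\le1$, $r\not\equiv0$, and

$$|\nabla^jr(x)|\le K_j\int_{U(x,1)}r\quad\text{for all }x\text{ and }j\ge0 .$$

Every moderate function bounded by 1 is regular. So is every nonzero smooth function with compact support and values in $[0,1]$.

Lemma 2.1 requires the first-order gain at each point to exceed the second-order losses caused throughout a neighbourhood of that point. The next lemma provides this.

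LEMMA 3.1. *Let $\pi$ be moderate and let $r$ be a regular Hardy weight. Then there is a smooth function $v$ such that $H=Lv$ is bounded and moderate, and*

$$(3.2)\qquad r\le KH,\qquad |\nabla^jv|\le K_jH^{1/2}\quad\text{for all }j\ge1 .$$

We now construct $h$ from any $v$ with these properties.

Suppose first that (iv)(a) holds, and put

$$(3.3)\qquad h(x,\theta)=\frac{\nabla v(\theta)\cdot\nabla_\theta\ell(x,\theta)}{f(x|\theta)} .$$

The bounds on the derivatives of $h$ follow from (3.2) and (i). The integral in (2.4) is the derivative of the volume of $B^0(\theta)$ in the direction $\nabla v(\theta)$, so it vanishes.

On $\partial C^0(x)$ we have $w/f=\pi/m$, and the outer normal is $-\nabla_\theta\ell/|\nabla_\theta\ell|$. By the divergence theorem, the integral in (2.5) equals

$$-\frac1{m(x)}\int_{C^0(x)}\operatorname{div}(\pi\nabla v)\,d\theta=-\frac1{m(x)}\int_{C^0(x)}H\pi\,d\theta .$$

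Since $H$ is moderate, (2.2) gives (2.5).

Suppose next that (iv)(b) holds. Put $P=I-nn^t$ and

$$M(x)=\frac1{w(x)}\int_{\partial C^0(x)}\frac{P\,w(\theta)}{|\nabla_\theta\ell|}\,dS .$$

The matrix $M$ is uniformly positive definite, and it is bounded together with each derivative (see (A.2)). On $\{|\ell|<t_0\}$ define

$$(3.4)\qquad Y(x,\theta)=q(x)PM(x)^{-1}\nabla v(x),\qquad h=-\frac{\operatorname{div}_xY}{m(x)} .$$

Since $q$ and $m$ are moderate and comparable, $h$ satisfies the required bounds. Since $Y\cdot\nabla_x\ell=0$, every $\varphi\in C_c^\infty(-t_0,t_0)$ satisfies

$$\varphi(\ell)\operatorname{div}_xY=\operatorname{div}_x\{\varphi(\ell)Y\}.$$

Integrate this identity with respect to $dx$, and separately with respect to $w(\theta)d\theta$. Letting $\varphi$ tend to the unit mass at zero and using the coarea formula, we obtain

$$\int_{\partial B^0(\theta)}\frac{\operatorname{div}_xY}{|\nabla_x\ell|}\,dS=0,\qquad \int_{\partial C^0(x)}\frac{w(\theta)\operatorname{div}_xY}{|\nabla_\theta\ell|}\,dS=\operatorname{div}(\pi\nabla v)(x).$$

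On the boundary $hf=-\operatorname{div}_xY/q(\theta)$, so the first identity gives (2.4). By the second, the integral in (2.5) equals $-\pi(x)H(x)/m(x)$. Thus (2.5) follows from (2.2).

In both cases Lemma 2.1 applies, and we have proved the following.

THEOREM 3.1. *Assume (i)–(iv), and let $r$ be a regular Hardy weight. Then $C^0$ has an exact improvement $C$ of the form (2.3) such that $S_C\ge\kappa r$ everywhere for some $\kappa>0$.*

The sets $C(x)$ have smooth boundaries, which may be taken uniformly as close to those of $C^0(x)$ as we wish.

## 4. The possible savings and admissibility

We now show that every saving, however it is obtained, satisfies (3.1). The proof uses Blyth's method with priors of the form $g^2\pi$, as in Brown (1971) and Eaton (1992).

Fix a smooth probability kernel $J(x,y)$ that vanishes for $d(x,y)\ge1$ and is bounded together with each derivative. Such a kernel exists by bounded geometry. Put $\bar g(x)=\int J(x,y)|g(y)|\,dy$.

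LEMMA 4.1. *Assume (i)–(iii) and (v). Let $C$ satisfy (I) and (II), and put $\psi(x,\theta)=1_{C(x)}(\theta)-1_{C^0(x)}(\theta)$. Then for all $g\in C_c^\infty(\Theta)$,*

$$(4.1)\qquad \int S_Cg^2\pi\,dx+\iint|\psi|\,\bigl|\bar g(\theta)^2e^{\ell}-\bar g(x)^2\bigr|\,m(x)w(\theta)\,dx\,d\theta\le K\,\mathcal E(g),$$

*where $K$ depends on neither $C$ nor $g$.*

Together with Theorem 3.1, this describes the possible savings.

THEOREM 4.1. *Assume (i)–(v), and let $r$ be regular. The following are equivalent.*

(a) *Some $C$ satisfies (I) and has $S_C\ge\kappa r$ for some $\kappa>0$.*

(b) *Some exact improvement $C$ has $S_C\ge\kappa r$ for some $\kappa>0$.*

(c) *$r$ is a Hardy weight.*

Taking $r=1$, we see that the size can be reduced by a fixed proportion for all observations if and only if the spectrum of $-L$ in $L^2(\pi)$ is bounded away from zero.

We call $\pi$ recurrent or transient according as the diffusion generated by $L$ is recurrent or transient. We use two standard facts (Fukushima et al. (1994), Grigor'yan (1999)). If $\pi$ is recurrent, there are $g_j\in C_c^\infty$ with $0\le g_j\le1$, $g_j\to1$ pointwise and $\mathcal E(g_j)\to0$. If $\pi$ is transient, $L$ has a positive Green function.

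In the recurrent case $\bar g_j\to1$, so (4.1) and Fatou's lemma give $\psi\,(e^\ell-1)=0$ almost everywhere. The set $\{\ell=0\}$ is null by (ii). Hence $\psi=0$ almost everywhere, and $C^0$ is admissible.

In the transient case take a regular $r$ with compact support. Let $G>0$ be its Green potential, so that $-LG=r$. Then

$$\int\frac rG\,g^2\pi=\int\nabla G\cdot\nabla\Bigl(\frac{g^2}{G}\Bigr)\pi\le\mathcal E(g).$$

Since $G$ is bounded on the support of $r$, the function $r$ is a Hardy weight, and Theorem 3.1 applies. This proves the criterion.

THEOREM 4.2. *Assume (i)–(v). If $\pi$ is recurrent, $C^0$ is admissible. If $\pi$ is transient, $C^0$ has an exact improvement. The second assertion does not require (v).*

Under these conditions, therefore, a set that can be improved at all can be improved in Shinozaki's strong sense.

## 5. Normal means and group models

Let $\Theta$ be a connected Lie group with a left-invariant metric. Let $X=\theta Z$, where $Z$ has a smooth positive density $f_0$. Write $|z|$ for the distance from $z$ to the identity, and $\Pi$ for the measure $\pi\,d\theta$.

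We first check Condition (v). Suppose that $\Pi(Az^{-1})\le\omega(|z|)\Pi(A)$ for all $A$ and $z$, with $\omega$ nondecreasing. If $z_t$ is a shortest path of unit speed from the identity to $z$, then

$$\{g(\theta z)-g(\theta)\}^2\le|z|\int_0^{|z|}|\nabla g|^2(\theta z_t)\,dt .$$

Integrating with respect to $\Pi$ and the law of $Z$, we see that (v) holds whenever

$$(5.1)\qquad E\{|Z|^2\omega(|Z|)\}<\infty .$$

For a moderate $\pi$ on $R^p$ we may take $\omega(t)=e^{Kt}$. For right Haar measure we may take $\omega=1$.

**A normal mean.** The sphere (1.1) has the form (2.1) with $\pi=w$, a constant $m$, and $\ell=(c^2-\|x-\theta\|^2)/2$. Conditions (i)–(v) hold for every moderate $w$. By the last assertion of Lemma 2.1, the function defining (2.3) is strictly concave in each of $x$ and $\theta$ when $\varepsilon$ is small.

COROLLARY 5.1. *Let $p\ge1$, $0<\alpha<1$, and let $w$ be moderate. The sphere (1.1) is admissible if and only if $w$ is recurrent. Otherwise it has an exact improvement whose confidence sets for $\theta$ and whose acceptance regions are all convex.*

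The classical recurrence tests make this explicit. For $p=1$, the usual interval is admissible if and only if $\int w^{-1}$ diverges at both $+\infty$ and $-\infty$. For $w=w_0(\|\theta\|)$, the sphere is admissible if and only if

$$\int_1^\infty\frac{d\rho}{\rho^{p-1}w_0(\rho)}=\infty .$$

As an example, let $\gamma>0$ and measure ordinary volume in the parameter

$$\tau=(1+\|\theta\|^2)^{(\gamma-1)/2}\,\theta .$$

Then $w=(1+\|\theta\|^2)^{p(\gamma-1)/2-1}(1+\gamma\|\theta\|^2)$, and *the usual set is inadmissible if and only if $p\gamma>2$.* The case $\gamma=1$ gives the theorems of Joshi and Shinozaki. For $p=1$, the usual interval for $\theta+\theta^3$ can be shortened for every $X$ with no change in coverage. For any $p$, the usual set is admissible when $\gamma\le2/p$.

When $p\gamma>2$ we may take $v=\frac12\log(A+\|\theta\|^2)$ with $A$ large. Indeed,

$$(A+\|\theta\|^2)Lv=p+\theta\cdot\nabla\log w-\frac{2\|\theta\|^2}{A+\|\theta\|^2},$$

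and $p+\theta\cdot\nabla\log w$ is at least $\min(p,p\gamma-2)$ and tends to $p\gamma$ at infinity. On the boundary, (3.3) is a constant multiple of $\nabla v\cdot(x-\theta)$, which we may use as $h$. For small $\varepsilon$ the acceptance regions are then balls of probability $1-\alpha$ centered at $\theta+\varepsilon\theta/(A+\|\theta\|^2)$. This is the form used by Tseng and Brown (1997) for $w=1$.

For $w=1$ and $p\ge3$, Hardy's inequality and scaling show that $(1+\|x\|^2)^{-b}$ is a Hardy weight exactly when $b\ge1$. By Theorem 4.1, these are the powers for which a saving of that order is possible.

For a normal mean with $p\ge2$, Condition (iv)(b) follows from (i)–(iii) for any set (2.1), equivariant or not. To see this, note that $\nabla_x\ell=\theta-\theta_0$, where $\theta_0=x+\nabla\log m(x)$. For a unit vector $e$, the quantity $1-(n\cdot e)^2$ on $\partial C^0(x)$ is comparable to the squared distance from $\theta$ to the line through $\theta_0$ in the direction $e$. The set $C^0(x)$ contains a ball of fixed radius at a distance at least $K^{-1}$ from this line. The lines parallel to $e$ through that ball meet $\partial C^0(x)$ in a set of area at least $K^{-1}$, which gives (iv)(b).

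**The smallest equivariant set.** Return to a general group, and let $w$ be a continuous homomorphism into $(0,\infty)$, so that $\nu$ is relatively invariant. Let $\pi$ be the density of right Haar measure, equal to 1 at the identity.

An equivariant set $\{\theta:\theta^{-1}x\in A\}$ has coverage probability $\int_Af_0$ and size $w(x)\int_Aq$. By the Neyman–Pearson lemma, the set

$$(5.2)\qquad C^0(x)=\{\theta:F(\theta^{-1}x)\ge k\},\qquad F=f_0/q,$$

is the smallest equivariant set of its level (compare Hooper (1982)). It has the form (2.1) with $m=kq$.

COROLLARY 5.2. *Suppose that $k$ is an attained regular value of $F$, that $\{F\ge k'\}$ is compact for some $k'<k$, and that $E|Z|^2<\infty$.*

(a) *The set (5.2) is admissible if and only if balls of radius $\rho$ in the group have volume $O(\rho^2)$ as $\rho\to\infty$. Otherwise it has an exact improvement.*

(b) *It has an exact improvement with $\inf_xS_C(x)>0$ if and only if the group is not amenable.*

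PROOF. Conditions (i)–(iii) and (iv)(a) follow from invariance and compactness, and (v) follows from (5.1). The operator $L$ is the sum of the squares of an orthonormal basis of left-invariant vector fields.

A group of at most quadratic growth is unimodular, and its Brownian motion is recurrent (Grigor'yan (1999)). On any other connected Lie group, every random walk whose support generates the group is transient (Baldi (1981)). This applies to the diffusion observed at integer times. Hence (a) follows from Theorem 4.2.

For (b), we claim that 1 fails to be a Hardy weight exactly when right translation on $L^2(\Pi)$ has almost invariant unit vectors. One direction follows from $\|g(\cdot\,z)-g\|^2\le|z|^2\mathcal E(g)$. For the other, convolve compactly supported almost invariant vectors on the right with a fixed smooth probability density of compact support. Their norms tend to 1 and their energies tend to 0. The existence of such vectors is Reiter's condition for amenability (Paterson (1988)). Now apply Theorem 4.1. ∎

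Under these hypotheses, (5.2) is admissible for the three-parameter group of proper rigid motions of the plane. It is inadmissible for the two-parameter location–scale group, which we now treat explicitly.

**A normal mean and standard deviation.** Take a sample of size $N\ge2$ from a normal distribution, and let $(\bar x,s)$ be the maximum likelihood estimator of $(\mu,\sigma)$. We use the metric $(d\mu^2+d\sigma^2)/\sigma^2$ and measure size by the area $d\mu\,d\sigma$. Then $w=\sigma^2$ and $\pi=\sigma$, and (5.2) is given by

$$\ell=(N+1)\log\frac s\sigma-\frac{N\{s^2+(\bar x-\mu)^2\}}{2\sigma^2}+\text{constant}.$$

This is a strictly concave function of $((\bar x-\mu)/\sigma,\,s/\sigma)$ with compact upper level sets. Hence (i)–(iv) hold at every level.

Here $L=(\sigma\partial_\mu)^2+(\sigma\partial_\sigma)^2$. This is $\sigma^2$ times the Laplacian of $R^3$ on axially symmetric functions, so the two parameters behave like three means. Put $v=\frac12\log(\mu^2+\sigma^2)$. Then

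$$H=Lv=\frac{\sigma^2}{\mu^2+\sigma^2}=\sin^2\beta,$$

where $\beta$ is the polar angle of $(\mu,\sigma)$.

The fields $\sigma\partial_\mu$ and $\sigma\partial_\sigma$ send $v$ to $\sin\beta\cos\beta$ and $\sin^2\beta$. They send $\beta$ to $-\sin^2\beta$ and $\sin\beta\cos\beta$. It follows that $H$ is moderate and that (3.2) holds with $r=H$. On the boundary, (3.3) is a positive constant multiple of

$$h=\frac{s\sigma}{\mu^2+\sigma^2}\left[\frac{N\{s^2+\bar x(\bar x-\mu)\}}{\sigma^2}-(N+1)\right].$$

Lemma 2.1 and scale invariance now give the following.

COROLLARY 5.3. *Let $N\ge2$ and $0<\alpha<1$. For every small $\varepsilon>0$ there are a function $\lambda$ and a constant $\kappa>0$ such that*

$$\{(\mu,\sigma):\ell\ge-1,\ \ \ell+\varepsilon h+\lambda(\mu/\sigma)\ge0\}$$

*has coverage probability exactly $1-\alpha$. For every sample with $s>0$, its area is at most $1-\kappa s^2/(\bar x^2+s^2)$ times that of the smallest location–scale equivariant region.*

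The saving depends on $\bar x/s$, as does the modification in the variance estimator of Stein (1964).

The best constants in these results remain to be found. We do not claim that the improved sets are themselves admissible.

## Appendix

We use the following consequences of bounded geometry, for each fixed $\rho$ and uniformly in $x$. The volume of $U(x,\rho)$ is bounded away from zero and infinity. There is a cutoff function with bounded derivatives that equals 1 on $U(x,\rho)$ and is supported in $U(x,\rho+1)$. On $U=U(x,\rho)$ the Poincaré inequality $\int_U(g-g_U)^2\le K\int_U|\nabla g|^2$ holds, where $g_U$ is the mean of $g$ (Buser (1982)).

PROOF OF LEMMA 2.1. Fix one of the variables $x,\theta$, and regard $\ell$ as a function of the other on the ball of radius $R$ about the fixed point. Let $a$ and $\eta$ be functions on this ball, with $\|\eta\|_{C^1}$ small. We first show that

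$$(A.1)\qquad \int_{\ell+\eta\ge0}a-\int_{\ell\ge0}a=\int_{\ell=0}\frac{\eta a}{|\nabla\ell|}\,dS+O\bigl(\|a\|_{C^1}\|\eta\|_{C^1}^2\bigr)$$

uniformly. The flow of $\nabla\ell/|\nabla\ell|^2$ identifies $\{|\ell|\le t_0\}$ with $\{\ell=0\}\times[-t_0,t_0]$. In these coordinates $(y,t)$ we have $\ell=t$. The volume element is $b(y,t)\,dS\,dt$, where $b(y,0)=1/|\nabla\ell|$ and both $b$ and $\partial_tb$ are bounded. The function $t+\eta(y,t)$ increases in $t$, and its zero is

$$t(y)=-\eta(y,0)+O(\|\eta\|_{C^1}^2).$$

Integrating $ab$ from $t(y)$ to 0, and then over $y$, gives (A.1).

We also need derivatives with respect to the fixed variable. Let $\Lambda$ be a function of both variables, bounded together with each derivative on $\{d\le R\}$, and uniformly close to $\ell$ in $C^1$. Its zero set in the ball is covered by a bounded number of graphs that depend smoothly on the fixed variable, with uniform bounds. A partition of unity therefore gives

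$$(A.2)\qquad \Bigl|\nabla^j\int_{\Lambda=0}\frac{a}{|\nabla\Lambda|}\,dS\Bigr|\le K_j\|a\|_{C^j}.$$

The norm here includes derivatives in both variables and is taken over the same ball. Additional real parameters are treated in the same way.

Now fix $\theta$ and put $\delta=\varepsilon H(\theta)^{1/2}$. For a small real number $\lambda$, put $\eta=\varepsilon\zeta(\ell)h+\lambda$ and

$$\Gamma(\theta,\lambda)=P_\theta(\ell+\eta\ge0)-P_\theta(\ell\ge0).$$

By (ii), only points within distance $R$ of $\theta$ contribute. By (A.1) and (2.4),

$$\Gamma(\theta,\lambda)=\lambda\int_{\partial B^0(\theta)}\frac f{|\nabla_x\ell|}\,dS+O(\delta^2+\lambda^2).$$

The coefficient of $\lambda$ is bounded away from zero. So is $\partial_\lambda\Gamma$, which is the corresponding integral over $\{\ell+\eta=0\}$. Since $H$ is bounded, for small $\varepsilon$ the equation $\Gamma=0$ has a unique small root $\lambda(\theta)$ for every $\theta$. This root is smooth, it makes the two coverage probabilities equal, and

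$$(A.3)\qquad |\lambda(\theta)|\le K\varepsilon^2H(\theta).$$

To bound its derivatives, write

$$\Gamma(\theta,\lambda)=\int_0^1\int_{\ell+t\eta=0}\frac{\eta f}{|\nabla_x(\ell+t\eta)|}\,dS\,dt .$$

By (A.2), every derivative of $\Gamma$ is bounded, and those taken in $\theta$ alone are $O(\delta+|\lambda|)$. Differentiate $\Gamma(\theta,\lambda(\theta))=0$ a total of $j$ times. Apart from $\partial_\lambda\Gamma\cdot\nabla^j\lambda$ and $\nabla_\theta^j\Gamma$, each term contains a derivative of $\lambda$ of order between 1 and $j-1$. Induction gives $|\nabla^j\lambda|\le K_j\delta$, which proves the last assertion of the lemma.

Finally fix $x$, and apply (A.1) in the variable $\theta$ with $a=w$ and $\eta=\varepsilon\zeta(\ell)h+\lambda(\theta)$. As $H$ and $w$ are moderate, we have $\|\eta\|_{C^1}^2\le K\varepsilon^2H(x)$ and $\|w\|_{C^1}\le Kw(x)$ on $U(x,R)$. By (2.5) and (A.3),

$$\nu(C_\varepsilon(x))-\nu(C^0(x))\le(-K^{-1}\varepsilon+K\varepsilon^2)H(x)w(x).$$

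For small $\varepsilon$ the result follows from (2.2). ∎

PROOF OF LEMMA 3.1. Write $\|\cdot\|_{j,\rho}$ for the $C^j$ norm on $U(x,\rho)$. Constants may depend on $j$, $\rho$ and $r$, but not on $x$.

In normal coordinates $L$ is uniformly elliptic, and its coefficients are bounded together with each derivative. The local estimates of Gilbarg and Trudinger (1983, Chapters 8 and 9), applied along chains of coordinate balls, give the following three facts. For smooth $g$ and $i=0,1$,

$$(A.4)\qquad \|g\|_{j+1,\rho}\le K\Bigl\{\int_{U(x,\rho+1)}|g|+\|(L-i)g\|_{j,\rho+1}\Bigr\}.$$

If $g\ge0$ and $(L-1)g\le0$ on $\Theta$, the weak Harnack inequality gives

$$(A.5)\qquad \int_{U(x,\rho)}g\le Kg(x).$$

If $g>0$ solves $Lg+Vg=0$ on $\Theta$ with $V$ bounded, Harnack's inequality gives $g\asymp g(x)$ on $U(x,\rho)$.

Let $1/\kappa$ be the constant in (3.1). The manifold is not compact, since otherwise $g=1$ would violate (3.1). On a complete noncompact manifold, a Schrödinger operator with smooth potential whose quadratic form is nonnegative on $C_c^\infty$ annihilates some positive function (Fischer-Colbrie and Schoen (1980, Theorem 1)). After conjugation by $\pi^{1/2}$, this gives a smooth $G>0$ with

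$$LG+\kappa rG=0 .$$

Put $u=-\log G$ and

$$Q=Lu=\kappa r+|\nabla u|^2,\qquad I(\rho)=\int_{U(x,\rho)}Q .$$

Harnack's inequality and repeated use of (A.4) give $\|G\|_{j,\rho}\le KG(x)$. Thus $G$ is moderate, and $Q$ and $I(\rho)$ are bounded.

Apply (A.4) to $G$ minus its mean over $U(x,\rho+1)$. The Poincaré inequality and the regularity of $r$ give

$$\|\nabla G\|_{j,\rho}\le KG(x)\Bigl\{\Bigl(\int_{U(x,\rho+1)}|\nabla u|^2\Bigr)^{1/2}+\int_{U(x,\rho+2)}r\Bigr\}\le KG(x)I(\rho+2)^{1/2}.$$

Consequently

$$(A.6)\qquad \|\nabla u\|_{j,\rho}^2+\|Q\|_{j,\rho}\le KI(\rho+2).$$

The function $Q$ may be much smaller at $x$ than its average near $x$, so we spread it out. Let $H$ solve

$$(1-L)H=Q,\qquad 0\le H\le\sup Q .$$

By the maximum principle, such a solution is obtained as the increasing limit of the solutions with zero boundary values on an exhaustion by smooth bounded domains. Multiply the equation by $\pi$ times a cutoff function, integrate by parts, and use (A.5). This gives

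$$(A.7)\qquad I(\rho)\le K\int_{U(x,\rho+1)}H\le KH(x).$$

Since $Q\not\equiv0$, it follows that $H>0$ everywhere. By (A.4)–(A.7), we have $\|H\|_{j,\rho}\le KH(x)$, so $H$ is moderate. Also $r(x)\le KI(1)\le KH(x)$.

Now put $v=u+H$. Then $Lv=Q+(H-Q)=H$. For $j\ge1$, (A.6) and (A.7) give $|\nabla^ju|\le KH^{1/2}$. Since $H$ is bounded, we also have $|\nabla^jH|\le KH\le KH^{1/2}$. This proves (3.2). ∎

PROOF OF LEMMA 4.1. Put $D(\theta)^2=\int_{U(\theta,R+1)}|\nabla g|^2$. Since $\pi$ is moderate, $\int D^2\pi\le K\mathcal E(g)$. Subtract from $|g|$ its mean over $U(\theta,R+1)$ and apply the Poincaré inequality. We obtain

$$\sup_{U(\theta,R)}|\nabla\bar g|\le KD(\theta),\qquad \int_{U(\theta,R)}(|g|-\bar g)^2\le KD(\theta)^2 .$$

Integration with respect to $\pi$ then gives

$$(A.8)\qquad \mathcal E(\bar g)+\int(|g|-\bar g)^2\pi\le K\mathcal E(g).$$

Write $a=\bar g(\theta)$, $b=\bar g(x)$ and

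$$T=(a^2e^\ell-b^2)m(x)w(\theta)=a^2\pi(\theta)f(x|\theta)-b^2m(x)w(\theta).$$

Both terms of $\psi T$ are integrable, by (II) and the compact support of $\bar g$. By (I), the first has a nonnegative integral. Hence, by (2.2),

$$\iint\psi T\ge\int\bar g^2m\,\{\nu(C^0(x))-\nu(C(x))\}\,dx\ge K^{-1}\int S_C\bar g^2\pi .$$

We have $\psi\ge0$ where $\ell<0$, and $\psi\le0$ where $\ell\ge0$. Thus $\psi T=-|\psi T|$ outside the set

$$W=\{\ell<0<T\}\cup\{T<0\le\ell\}.$$

It follows that

$$(A.9)\qquad K^{-1}\int S_C\bar g^2\pi+\iint|\psi T|\le2\iint_W|T| .$$

Consider first the part of $W$ where $d(x,\theta)\ge R$. There $\ell<-t_0$ and $b<ae^{-t_0/2}$, so

$$0<T\le a^2\pi f\le K(a-b)^2\pi f .$$

By (v) and (A.8), this part contributes at most $K\mathcal E(g)$.

On the rest of $W$ we have $|a-b|\le KD(\theta)$, and $ae^{\ell/2}$ lies between $a$ and $b$. Since $\ell$ is bounded there,

$$a|\ell|\le KD(\theta),\qquad |T|\le|a^2-b^2|\,m(x)w(\theta)\le K\pi(\theta)\{aD(\theta)+D(\theta)^2\}.$$

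The coordinates used for (A.1) show that $\{x\in U(\theta,R):|\ell|\le t\}$ has volume at most $Kt$ for $t\le t_0$. For larger $t$ the same bound is trivial. For fixed $\theta$, the relevant values of $x$ therefore occupy volume at most $K$, and at most $KD(\theta)/a$ when $a>0$. The integral of $|T|$ over them is at most $K\pi(\theta)D(\theta)^2$, so this part also contributes at most $K\mathcal E(g)$.

The right side of (A.9) is thus at most $K\mathcal E(g)$. Since $0\le S_C\le1$, we have $S_Cg^2\le2S_C\bar g^2+2(|g|-\bar g)^2$, and (4.1) follows from (A.8). ∎
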